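# On the minimax risk for mixing densities in general discrete exponential families

Claude

*Autonomous unpublished manuscript*

A mixing density $g$ is to be estimated from $n$ observations with probability function $\int_0^{\theta^*}C(\theta)q(x)\theta^xg(\theta)d\theta$, where $q(x)>0$ is known. The loss is a weighted $L^2$ norm, and $g$ lies in one of the Jacobi or Laguerre ellipsoids of Loh and Zhang (1995). For $\theta^*<\infty$ we find the minimax risk up to a factor $1+o(1)$, with no growth or regularity condition on $q$. It is attained by projecting on a Müntz space whose exponents are selected by a finite algorithm. If $\log(1/q(x))$ is bounded above by a polynomial, one estimator attains it for all smoothness indices and radii. For $\theta^*=\infty$, with $q$ log-concave and $xq(x)/q(x-1)\to\infty$, we find the minimax rate, though not the constant. It is a power of a partial Carleman sum, and lies strictly between the upper and lower rates of Loh and Zhang.

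*Key words:* Carleman sum, discrete exponential family, exact minimax constant, mixing density, Müntz polynomials.

## 1 Introduction

Suppose that $X_1,\dots,X_n$ are independent with common probability function
$$f(x;g)=\int_0^{\theta^*}C(\theta)q(x)\theta^xg(\theta)d\theta,\qquad x\in\mathbb N=\{0,1,\dots\}.\tag{1}$$
Here $0<\theta^*\le\infty$, the coefficients $q(x)>0$ are known, and $1/C(\theta)=\sum_xq(x)\theta^x$ is finite for $\theta<\theta^*$. We ask how accurately the probability density $g$ can be recovered.

Kernel estimators of $g$ were studied by Zhang (1995) and Loh and Zhang (1996). Orthogonal polynomial estimators go back to Walter and Hamedani (1989). Loh and Zhang (1995) bounded their risk under a growth condition on $1/q$, and gave minimax lower bounds. These bounds can differ by a power of $\log\log n$ when $\theta^*<\infty$, and they differ by a power of $\log n$ when $\theta^*=\infty$.

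Later work closed such gaps for particular families. On bounded intervals, Hengartner (1997) found the rate for Poisson mixtures. Roueff and Rydén (2005), whose work is closest to ours, proved rate optimality of the polynomial estimator under regularity conditions on $q$. They also proved its asymptotic minimax efficiency over certain approximation classes in the Poisson case. On the half-line, Comte and Genon-Catalot (2015) obtained optimal rates for Poisson mixtures. The related binomial problem was recently treated by Lee and Kennedy (2026).

Section 2 recalls the framework and bounds of Loh and Zhang. Section 3 gives the exact asymptotic minimax risk over Jacobi ellipsoids for every family (1) with $\theta^*<\infty$. Section 4 evaluates this risk, and exhibits families for which no truncated polynomial estimator has the optimal mean squared error rate. Section 5 finds the rate over Laguerre ellipsoids for a class of families with $\theta^*=\infty$, including the overdispersed Conway–Maxwell–Poisson families.

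The proofs are collected in the Appendix. We write $L=\log n$ and $\|u\|_{w,2}^2=\int u^2w$. The letter $A$ denotes positive constants that may change from line to line. The relation $a_n\asymp b_n$ means that $a_n/b_n$ is bounded away from $0$ and $\infty$.

## 2 Orthogonal polynomial estimators

Let $w_0$ be the Jacobi weight $\theta^{\beta_1}(\theta^*-\theta)^{\beta_2}$ if $\theta^*<\infty$, and the Laguerre weight $\theta^\beta e^{-\theta}$ if $\theta^*=\infty$. The exponents $\beta_1,\beta_2,\beta$ exceed $-1$. Put $w=C^2/w_0$ and $h=Cg/w_0$, and abbreviate $\|\cdot\|_{w_0,2}$ to $\|\cdot\|$. Then
$$\|g\|_{w,2}=\|h\|,\qquad f(x;g)=q(x)\int\theta^xh\,w_0\,d\theta.\tag{2}$$
Let $p_j$ be the orthonormal polynomials for $w_0$, and let $h_j=\int hp_jw_0$. For a real $\alpha>0$ and an integer $m\ge1$, set $|h|_\alpha^2=\sum_{j\ge m}j^{2\alpha}h_j^2$. The class $\mathcal G=\mathcal G(\alpha,m,M,w_0)$ consists of the probability densities $g$ with $\|h\|<\infty$ and $|h|_\alpha^2<M$. Its minimax risk is
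$$R_n=\inf_{\hat g_n}\sup_{g\in\mathcal G}E_g\|\hat g_n-g\|_{w,2}.$$

Let $M_0$ be the infimum of $|h|_\alpha^2$ over all probability densities with $\|h\|<\infty$. Thus $\mathcal G$ is nonempty exactly when $M>M_0$. If $\int w_0/C<\infty$, a constant $h$ is allowed and $M_0=0$. This is so whenever $\theta^*<\infty$ and $C(\theta^*-)>0$.

Loh and Zhang (1995) estimate $h_0,\dots,h_{m_n}$ without bias and truncate the series there. Their upper bounds assume
$$q(x)\gamma_0\gamma_1^x(x!)^\gamma>1,\qquad x\in\mathbb N,\tag{3}$$
and their lower bounds assume that $w$ is integrable and $M$ is large. Their Corollaries 1 and 2 and Theorem 4 give the following.

(a) For $\theta^*<\infty$, $R_n=O(L^{-\alpha})$ if $\gamma=0$, and $R_n=O((\log L/L)^\alpha)$ if $\gamma>0$. For $\alpha=m$, $\liminf L^\alpha R_n>0$.

(b) For $\theta^*=\infty$, $R_n=O(L^{-\alpha})$ if $\gamma=1$. For $\alpha=m/2$, $\liminf L^{2\alpha}R_n>0$.

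## 3 Müntz polynomial estimators

In this section and the next, $\theta^*<\infty$. Replacing $\theta$ by $\theta/\theta^*$ and $q(x)$ by $q(x)(\theta^*)^x$ multiplies the loss and all the $h_j$ by the same constant. We therefore take $\theta^*=1$. Convergence of the series for $1/C$ then gives $q(x)\le e^{o(x)}$.

Let $\hat f$ be the empirical probability function. For a finite $\Lambda\subset\mathbb N$, let $\mathcal M_\Lambda$ be the span of $\{\theta^x:x\in\Lambda\}$. Guided by (2), define $\hat h_\Lambda\in\mathcal M_\Lambda$ and $\hat g_\Lambda$ by
$$\int_0^1\theta^x\hat h_\Lambda w_0\,d\theta=\hat f(x)/q(x)\quad(x\in\Lambda),\qquad \hat g_\Lambda=\hat h_\Lambda w_0/C.\tag{4}$$
For $\Lambda=\{0,\dots,m_n\}$ this is the estimator of Section 2. We shall allow $\Lambda$ to have gaps. Put
$$N(\Lambda)=\prod_{y\in\Lambda,\ y\ge1}(1+1/y),\qquad k(\Lambda)=\min(\mathbb N\setminus\Lambda).$$
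Note that $N(\{0,\dots,j\})=j+1$. The next proposition shows that, for the worst-case bias, $N(\Lambda)$ plays the part of the number of terms.

**Proposition 1** *If $k(\Lambda_n)\to\infty$, then uniformly over $h\in L^2(w_0)$,*
$$\inf_{P\in\mathcal M_{\Lambda_n}}\|h-P\|\le(1+o(1))N(\Lambda_n)^{-\alpha}\Big(\sum_{j\ge k(\Lambda_n)}j^{2\alpha}h_j^2\Big)^{1/2}.$$

REMARK. Bounds of this type, up to constants, are known as Müntz–Jackson theorems and originate with Newman (1965). We need the constant one, for all $\alpha$ and all Jacobi weights.

To choose $\Lambda$, fix $\kappa>0$ and define, for $x\in\mathbb N$,
$$\tilde q(x)=\min\{q(x),1\}e^{-\sqrt x},\qquad \pi_\kappa(x)=\prod_{y\in\Lambda\setminus\{x\}}\frac{|x-y|}{x+y+\kappa},\qquad T(x)=n\tilde q(x)\pi_\kappa(x)^2.$$
We call $\Lambda$ *$(n,\kappa)$-balanced* if
$$T(x)\ge1\quad\text{for }x\in\Lambda,\qquad T(x)\le1\quad\text{for }x\notin\Lambda.\tag{5}$$

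A balanced set is found by starting from the empty set and repeatedly adding or deleting a point that violates (5). Each step strictly increases
$$\prod_{x\in\Lambda}n\tilde q(x)\prod_{x,y\in\Lambda,\ x<y}\Big(\frac{y-x}{x+y+\kappa}\Big)^2.$$
No point beyond $L^2$ is ever added, so the procedure stops. This is the classical idea of weighted Fekete points; see Saff and Totik (1997). The first half of (5) will control the variance. The second half will show that no estimator can profit from the omitted cells.

**Theorem 1** *Consider any family (1) with $\theta^*=1$ and any Jacobi weight. Let $\alpha>0$, $m\ge1$ and $M>M_0$. Let $\Lambda_n$ be any $(n,\kappa)$-balanced set with $\kappa=\alpha+\beta_1+1$, and put $N_n=N(\Lambda_n)$. Then $N_n\to\infty$ and*
$$R_n\sim\sup_{g\in\mathcal G}\big(E_g\|\hat g_{\Lambda_n}-g\|_{w,2}^2\big)^{1/2}\sim(M-M_0)^{1/2}N_n^{-\alpha}.\tag{6}$$
*If in addition, for some constants $A$ and $p$,*
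$$\log(1/q(x))\le A(x+1)^p,\qquad x\in\mathbb N,\tag{7}$$
*then (6) holds for every fixed $\kappa>0$.*

REMARK. Condition (7) is weaker than (3). Under (7) we may take $\kappa=1$, and the estimator then does not depend on $\alpha$, $m$ or $M$.

## 4 Evaluating the minimax risk

Taking the supremum over nonzero polynomials $P=\sum c_x\theta^x$, define
$$K_n=\sup_P\frac{P(0)^2}{\int_0^1P^2d\theta+n^{-1}\sum_xc_x^2/q(x)}.$$
Equivalently, $K_n$ is the limit as $J\to\infty$ of the $(0,0)$ entry of the inverse of the regularized Hilbert matrix
$$\Big[\frac1{x+y+1}+\frac{\delta_{xy}}{nq(x)}\Big]_{0\le x,y\le J}.$$

**Corollary 1** *In the setting of Theorem 1, if (7) holds, then $R_n\sim(M-M_0)^{1/2}K_n^{-\alpha/2}$.*

The rate can often be read off from the sets $I_t=\{x\in\mathbb N:x\le t,\ q(x)\ge e^{-t}\}$.

**Corollary 2** *In the setting of Theorem 1, the following hold.*

*(a) There is $c>0$ such that $N(I_{cL})\le N_n\le e^4N(I_L)$ for large $n$.*

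*(b) If $x^{-1}\log(1/q(x))\to\infty$, then for each $0<\varepsilon<1$ and large $n$, $I_{(1-\varepsilon)L}\subset\Lambda_n\subset I_L$.*

EXAMPLE 1. Let $\mathcal A\subset\mathbb N$ be a periodic set of density $d$. Take $q(x)=1$ on $\mathcal A$ and $q(x)=1/x!$ elsewhere, so that (3) holds. The set $I_t$ consists of all integers up to some $x_t\sim t/\log t$, together with $\mathcal A\cap(x_t,t]$. Hence $N(I_t)\asymp x_t(t/x_t)^d$ and
$$R_n\asymp\{(\log\log n)^{1-d}/\log n\}^\alpha.$$
For $0<d<1$, neither bound in Section 2(a) is sharp. Moreover the gaps in $\Lambda_n$ cannot be dispensed with.

**Proposition 2** *In Example 1 with $0<d<1$, let $\hat g_n$ be (4) with $\Lambda=\{0,\dots,m_n\}$, for any nonrandom $m_n$. Then*
$$\liminf_n\,(L/\log L)^\alpha\sup_{g\in\mathcal G}(E_g\|\hat g_n-g\|_{w,2}^2)^{1/2}>0.$$

EXAMPLE 2. For Poisson mixtures, Corollary 2(b) gives $N_n\sim L/\log L$, in agreement with Hengartner (1997) and Roueff and Rydén (2005). If instead $q(x)=1/x!$ for even $x$ and $q(x)=e^{-x^2}$ for odd $x$, it gives
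$$R_n\sim M^{1/2}(\log n)^{-3\alpha/4}(\log\log n)^{\alpha/2}.$$

## 5 Minimum distance estimators on the half-line

Now let $\theta^*=\infty$ and $w_0=\theta^\beta e^{-\theta}$. Extend (1) to arbitrary mixing distributions. Choose a distribution $\hat G$ for which $\sup_x|f(x;\hat G)-\hat f(x)|$ is within $n^{-1/4}$ of its infimum, and put
$$\hat g_{MD,n}=\frac{w_0}{C}\sum_{j\le m_n}\hat h_jp_j,\qquad\hat h_j=\int p_jC\,d\hat G.$$
Given a sequence $0<\rho_1\le\rho_2\le\cdots$ tending to infinity, write
$$Q_0=1,\qquad Q_x=\rho_1\cdots\rho_x,\qquad S_n=\sum_{1\le x\le\log n}\rho_x^{-1/2}.$$

**Theorem 2** *Let $\theta^*=\infty$, $\beta>-1$, $\alpha>0$, $m\ge1$ and $M>M_0$.*

*(a) Suppose $\rho_x=o(x)$ and $q(x)Q_x\ge\gamma^{-x-1}$ for all $x$ and some $\gamma>0$. With $m_n=\lfloor10^{-4}S_n^2/\gamma\rfloor$,*
$$\sup_{g\in\mathcal G}(E_g\|\hat g_{MD,n}-g\|_{w,2}^2)^{1/2}=O(S_n^{-2\alpha}).$$

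*(b) Suppose $\rho_x=O(x)$ and $q(x)Q_x\le\gamma^{x+1}$ for all $x$ and some $\gamma>0$. Then $\liminf S_n^{2\alpha}R_n>0$.*

If $q$ is log-concave, then $\rho_x=q(x-1)/q(x)$ is nondecreasing, it tends to infinity because $\theta^*=\infty$, and $q(x)Q_x=q(0)$. This gives the following consequence.

**Corollary 3** *In the setting of Theorem 2, if $q$ is log-concave and $xq(x)/q(x-1)\to\infty$, then*
$$R_n\asymp\Big\{\sum_{1\le x\le\log n}\big(q(x)/q(x-1)\big)^{1/2}\Big\}^{-2\alpha}.$$

Every such family satisfies (3) with $\gamma=1$, and has $S_n/\sqrt L\to\infty$ and $S_n/L\to0$. Thus neither bound in Section 2(b) is sharp for any of them.

EXAMPLE 3. The Conway–Maxwell–Poisson family has $q(x)=(x!)^{-\nu}$. For $0<\nu<1$,
$$R_n\asymp(\log n)^{-(2-\nu)\alpha}.$$
Every exponent strictly between the two in Section 2(b) therefore occurs. For $\nu=1$, Theorem 2(b) and Section 2(b) recover the Poisson rate $(\log n)^{-\alpha}$.

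REMARK. Identifiability of power series mixtures is linked to the Stieltjes moment problem; see Sapatinas (1995). The sum $S_n$ is a partial sum of the ratio form of Carleman's series for that problem. For the families in Corollary 3, its speed of divergence determines the rate of estimation.

## 6 Appendix

We drop the index from $\Lambda_n$ and write $N=N(\Lambda)$ and $k=k(\Lambda)$, so that $N\ge k$. In the Jacobi case put
$$b=(\beta_1+1)/2,\qquad\lambda_y=y+b,\qquad B_\Lambda(z)=\prod_{y\in\Lambda}\frac{\lambda_y-z}{\lambda_y+z}.$$
For $\lambda>0$ and $\Re z>0$,
$$\log\Big|\frac{\lambda+z}{\lambda-z}\Big|=\operatorname{artanh}v\ge v,\qquad v=\frac{2\lambda\Re z}{\lambda^2+|z|^2}.\tag{8}$$
We also use Müntz's distance formula, a consequence of Cauchy's determinant [see Borwein and Erdélyi (1995), Chapter 4]. In $L^2((0,1),\theta^{\kappa-1}d\theta)$,
$$\operatorname{dist}^2(\theta^x,\mathcal M_{\Lambda\setminus\{x\}})=\pi_\kappa(x)^2/(2x+\kappa).\tag{9}$$

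PROOF OF PROPOSITION 1. The distance in question is the supremum of $\sum h_ju_j$ over unit vectors $u\perp\mathcal M_\Lambda$. These have $u_j=0$ for $j<k$. By the Cauchy–Schwarz inequality, it is enough to show that for each $0<\delta<1$, uniformly in $u$,
$$\sum_{k\le j\le(1-\delta)N}(N/j)^{2\alpha}u_j^2\to0.\tag{10}$$

*Step 1.* Let $F(z)=\int_0^1\theta^{z-b}uw_0\,d\theta$ for $\Re z>0$. By the Paley–Wiener theorem, the integral over $(0,1/2)$ has norm at most $A$ in the Hardy space $H^2$ of this half-plane. The integral over $(1/2,1)$ is bounded by $A$. Hence $F(z)/(1+z)$ has $H^2$ norm at most $A$. It vanishes at $\lambda_y$ for $y\in\Lambda$, and division by the Blaschke product $B_\Lambda$ preserves the norm. Therefore
$$|F(z)|\le A|z||B_\Lambda(z)|,\qquad\Re z\ge1.\tag{11}$$

*Step 2.* By Szegö (1975), (4.21.2) and (4.3.3),
$$p_j(\theta)=\pm c_j\sum_{x=0}^j\frac{(-1)^x\Gamma(j+x+\beta_1+\beta_2+1)}{x!(j-x)!\Gamma(x+\beta_1+1)}\theta^x,\qquad c_j\asymp j^{1/2-\beta_2}.$$
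Write $[j]=\{0,\dots,j\}$. The residue of $1/B_{[j]}$ at $\lambda_x$ is
$$-\frac{(-1)^x\Gamma(j+x+\beta_1+2)}{x!(j-x)!\Gamma(x+\beta_1+1)}.$$
Fix $\sigma\ge1$, let $n$ be so large that $k>4\sigma$, and let $k\le j\le(1-\delta)N$. Let $\mathcal C$ be the boundary of the trapezoid $\{\sigma\le\Re z\le4\lambda_j,\ |\Im z|\le\Re z\}$. The singularities of $F/B_{[j]}$ at $\lambda_x$, $x<k$, are removable, and the others lie inside $\mathcal C$. So
$$u_j=\pm\frac{c_j}{2\pi i}\oint_{\mathcal C}\frac{F(z)}{B_{[j]}(z)}\,\frac{\Gamma(j+z-b+\beta_1+\beta_2+1)}{\Gamma(j+z-b+\beta_1+2)}\,dz.$$
The ratio of gamma functions is $O(j^{\beta_2-1})$ on $\mathcal C$. By (11),
$$|u_j|\le Aj^{-1/2}\oint_{\mathcal C}|z|\,|B_\Lambda(z)/B_{[j]}(z)|\,|dz|.\tag{12}$$

*Step 3.* The sets $\Lambda$ and $[j]$ agree below $k$, and $1/\lambda_y=\log(1+1/y)+O(y^{-2})$. Hence for large $n$,
$$\Delta:=\sum_{y\in\Lambda\setminus[j]}\frac1{\lambda_y}-\sum_{y\in[j]\setminus\Lambda}\frac1{\lambda_y}=\log\frac Nj+O(1/k)\ge\frac12\log\frac Nj.$$
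For fixed $z$, put $\phi(\lambda)=\lambda\operatorname{artanh}v$ with $v$ as in (8). We claim that for $z$ on the slanted sides or the right side of $\mathcal C$,
$$\phi(\lambda)\le\phi(\lambda_j)\ \text{ for }\lambda\le\lambda_j,\qquad\phi(\lambda)\ge\phi(\lambda_j)\ \text{ for }\lambda\ge\lambda_j.\tag{13}$$

On a slanted side, let $s=(\lambda^2-|z|^2)/(\lambda^2+|z|^2)$. Then $\lambda\,dv/d\lambda=-sv$ and $1-v^2=(1+s^2)/2\ge s$. Thus $\phi'=\operatorname{artanh}v-sv/(1-v^2)\ge0$.

On the right side, $\phi$ increases on $(0,|z|)$ because $v$ does. For $\lambda\ge|z|$ we have $\phi(\lambda)\ge\lambda v\ge4\lambda_j$, whereas $\phi(\lambda_j)\le\lambda_j\operatorname{artanh}(1/2)$. This proves (13).

On these three sides, (13) gives $\log|B_\Lambda/B_{[j]}|\le-\phi(\lambda_j)\Delta$. Since $|z|^2\le32\lambda_j^2$, we also have $\phi(\lambda_j)\ge2\Re z/33$. On the left side, Taylor expansion gives $\log|B_\Lambda/B_{[j]}|=-2\sigma\Delta+O(\sigma^3/k^2)$. So for large $n$,
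$$|B_\Lambda(z)/B_{[j]}(z)|\le e\,(j/N)^{\Re z/33}\le e\,(j/N)^{\sigma/66}(1-\delta)^{\Re z/66},\qquad z\in\mathcal C.$$
Now (12) yields $u_j^2\le A_\delta j^{-1}(j/N)^{\sigma/33}$, where $A_\delta$ does not depend on $\sigma$. For $\sigma>33(2\alpha+1)$, the sum in (10) is therefore eventually at most $A_\delta(1-\delta)^{\sigma/33-2\alpha-1}$. Letting $\sigma\to\infty$ proves (10). □

Theorem 1 needs two lemmas.

**Lemma 1** *Fix $\kappa>0$ and let $\Lambda$ be $(n,\kappa)$-balanced.*

*(a) There is $c>0$ such that, for large $n$, $T(x)\ge n^{1/2}$ on $I_{cL}$. Hence $I_{cL}\subset\Lambda$ and $k\to\infty$. Also $N\le e^4N(I_L)\le e^4(L+1)$.*

*(b) Let $\kappa_0>0$ and $\alpha\ge0$. Suppose that $\kappa=\kappa_0+\alpha$ or that (7) holds. Then for all fixed $a,\delta>0$,*
$$\sum_{x\in\Lambda}\frac{(x+2)^a}{nq(x)\pi_{\kappa_0}(x)^2}=o(N^{-2\alpha}),\qquad\sum_{x\notin\Lambda}nq(x)\pi_{\kappa_0}(x)^2e^{-\delta x}=o(N^{2\alpha}).\tag{14}$$

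PROOF. (a) Suppose $\Lambda$ has $l\ge1$ points in $(r,2r]$. Any one of them satisfies $1\le T(x)\le n9^{1-l}$, so $l\le2L$. Taking $r=L,2L,4L,\dots$ gives $\sum_{y\in\Lambda,\,y>L}1/y\le4$. Also $nq(x)\ge1$ on $\Lambda$, so $\Lambda\cap[0,L]\subset I_L$. This proves the bound on $N$.

The factors of $1/\pi_\kappa(x)$ with $y\le2x$ have product at most $(3x+\kappa)^{2x}/(x!)^2\le e^{Ax}$. A factor with $y>2x$ is at most $\exp\{2(2x+\kappa)/y\}$. Thus
$$-\log\pi_\kappa(x)\le A(x+1)\Big(1+\sum_{y\in\Lambda,\ y>2x}1/y\Big).\tag{15}$$
For $x+1\le L$, the right side is at most $A(x+1)\log\{eL/(x+1)\}$. Hence on $I_{cL}$,
$$\log T(x)\ge L\{1-c-Ac\log(e/c)-o(1)\},$$
which exceeds $L/2$ if $c$ is small. Since $q>0$, each fixed $x$ eventually lies in $I_{cL}$, so $k\to\infty$.

(b) Uniformly in $x$ and $\Lambda$,
$$\log\frac{\pi_{\kappa_0}(x)}{\pi_\kappa(x)}=(\kappa-\kappa_0)\sum_{y\in\Lambda}\frac1{x+y+1}+O(1)=(\kappa-\kappa_0)\log N+O(\log(x+2)).$$
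Therefore
$$nq(x)\pi_{\kappa_0}(x)^2=N^{2(\kappa-\kappa_0)}\,T(x)\,\frac{q(x)}{\tilde q(x)}\,(x+2)^{O(1)},\qquad e^{\sqrt x}\le\frac{q(x)}{\tilde q(x)}\le e^{o(x)}.$$
Let $k'=k(I_{cL})\le k$. By (5) and part (a), the two sums in (14) are at most $N^{-2(\kappa-\kappa_0)}\eta_n$ and $N^{2(\kappa-\kappa_0)}\eta_n$, where
$$\eta_n=A(n^{-1/2}+e^{-\sqrt{k'}/2})\to0.$$
This settles the case $\kappa=\kappa_0+\alpha$. Under (7), $k'\ge L^\varepsilon$ for some $\varepsilon>0$ and large $n$. As $N=O(L)$, $\eta_n$ then decreases faster than every power of $N$. □

**Lemma 2** *Suppose $k\to\infty$, and fix $0<\delta<1$. For large $n$ there are $U_n,W_n\in C^\infty[0,1]$, vanishing on a fixed neighbourhood of $1$, such that $|U_n|\le W_n$, $\|U_n\|\to1$, $\|W_n\|=O(1)$ and*
$$\limsup N^{-\alpha}|U_n|_\alpha\le e^{\alpha\delta},\qquad\limsup N^{-\alpha}|W_n|_\alpha\le\delta.$$
*Moreover $U_n\perp\mathcal M_\Lambda$, and $|\int\theta^xU_nw_0|\le A\pi_{2b}(x)e^{-\delta x}$ for $x\notin\Lambda$.*

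PROOF. *Step 1.* Put $\Psi_n(z)=N^{2z}B_\Lambda(z)$ and $\Psi(z)=\Gamma(b+z)/\Gamma(b-z)$. Then
$$\Psi_n(z)=\Psi(z)\,k^{2z}\frac{\Gamma(k+b-z)}{\Gamma(k+b+z)}\prod_{y\in\Lambda,\ y>k}\frac{\lambda_y-z}{\lambda_y+z}\Big(1+\frac1y\Big)^{2z}.$$
The factors in the product are $1+O(y^{-2})$ on compact sets. So $\Psi_n\to\Psi$ locally uniformly away from the simple poles $-b,-b-1,\dots$, and the residues converge too.

On a fixed line $\Re z=c$ that avoids these poles,
$$|\Psi_n(z)|\le A(1+|z|)^{2\max(c,0)}.\tag{16}$$
For $c\le0$ this holds because $|B_\Lambda(z)|\le|B_\Lambda(c)|$. For $c>0$, (8) gives
$$\log|B_\Lambda(z)|\le-2c\sum_{y\in\Lambda,\ \lambda_y\ge|z|}\Big(\frac1{\lambda_y}-\frac{|z|^2}{\lambda_y^3}\Big)\le-2c\{\log N-\log(1+|z|)-A\}.$$

*Step 2.* Fix a real $\chi\in C_c^\infty(\delta,2\delta)$, not identically zero. For $Y\ge1$ put $\Phi(z)=\int e^{-zt}\chi(t)\cos(Yt)dt$. On each vertical strip and for each $l$, integration by parts gives
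$$|\Phi(z)|\le A\sum_\pm(1+|\Im z\pm Y|)^{-l},\tag{17}$$
with $A$ independent of $Y$. For fixed $Y$ it also gives $|\Phi(z)|\le A(1+|z|)^{-2}e^{-\delta\Re z}$ on $\Re z\ge0$. Define the real function
$$V_n(\tau)=\frac1{2\pi i}\int_{\Re z=0}\tau^{-z-b}\Psi_n(z)\Phi(z)dz,\qquad\tau>0,$$
and define $V$ in the same way from $\Psi$. Moving the line to the far right shows that $V_n(\tau)=0$ for $\tau>N^2e^{-\delta}$.

For fixed $Y$ and all $p,l\in\mathbb N$,
$$\sup_{\tau>0}(1+\tau)^p|V^{(l)}(\tau)|<\infty,\qquad\sup_{\tau>0}(1+\tau)^p|V_n^{(l)}(\tau)-V^{(l)}(\tau)|\to0.\tag{18}$$
To see this, differentiate under the integral. This introduces the factor $(z+b)\cdots(z+b+l-1)$, which cancels the first $l$ poles. For $\tau\ge1$, move the line to $\Re z=p$. For $\tau\le1$, move it to $\Re z=-b-l-1/2$, crossing one pole whose residue does not depend on $\tau$. Then (18) follows from Step 1 and dominated convergence. In particular $V_n$ and $V$ are smooth on $[0,\infty)$.

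*Step 3.* Fix integers $r\ge\alpha$ and $p>2r+b$. Write $\|V\|_*^2=\int_0^\infty V^2\tau^{2b-1}d\tau$ and $\mathcal B=-\tau\partial_\tau^2-2b\,\partial_\tau$. Since $|\Psi|=1$ on the imaginary axis, Plancherel's theorem gives $\|V\|_*^2=\int\chi^2\cos^2(Yt)dt$. This has a positive limit as $Y\to\infty$.

The identities
$$\mathcal B\tau^{-z-b}=(z+b)(b-z-1)\tau^{-z-b-1},\qquad\Psi(z+1)=(z+b)(b-z-1)\Psi(z)$$
show that applying $\mathcal B$ to $V$ replaces $\Phi(z)$ by $\Phi(z-1)$, that is, $\chi(t)$ by $e^t\chi(t)$. Hence
$$\|\mathcal B^rV\|_*\le e^{2r\delta}\|V\|_*.\tag{19}$$

By Stirling's formula and (17), $\int_{\Re z=c}|\Psi\Phi||dz|\le AY^{2c}$ on each fixed line free of poles. For $\tau\ge Y^2$ use $c=p-b$. For $\tau\le Y^2$ use $c=-b-1/2$, noting that the residue $\Phi(-b)/\Gamma(2b)$ is $O(Y^{-2b})$. We obtain $|V|\le W/2$, where
$$W(\tau)=A_1Y^{-2b}(1+\tau/Y^2)^{-p}$$
and $A_1$ does not depend on $Y$. By (18), $|V_n|\le W$ for fixed $Y$ and large $n$. By scaling, with $A$ independent of $Y$,
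$$\|W\|_*\le A,\qquad\|\mathcal B^rW\|_*\le AY^{-2r}.\tag{20}$$

*Step 4.* Take a smooth $\omega\ge0$ on $[0,1]$ that equals $(1-\theta)^{-\beta_2}$ on $[0,e^{-\delta}]$ and vanishes near $1$. Put
$$U_n(\theta)=N^{2b}\omega(\theta)V_n(N^2\theta)/\|V\|_*,\qquad W_n(\theta)=N^{2b}\omega(\theta)W(N^2\theta)/\|V\|_*.$$
Mellin inversion gives $\int\theta^xU_nw_0=B_\Lambda(\lambda_x)\Phi(\lambda_x)/\|V\|_*$. This proves the last sentence of the lemma.

The Jacobi operator
$$\mathcal J=-\theta(1-\theta)\partial_\theta^2-\{2b-(\beta_1+\beta_2+2)\theta\}\partial_\theta$$
is symmetric on $C^\infty[0,1]$ with respect to $w_0$, and $\mathcal Jp_j=j(j+\beta_1+\beta_2+1)p_j$. In the variable $\tau=N^2\theta$,
$$N^{-2}\mathcal J=\mathcal B+N^{-2}\{\tau^2\partial_\tau^2+(\beta_1+\beta_2+2)\tau\partial_\tau\}.$$
By (18), the choice of $p$ and dominated convergence, for $l=0$ and $l=r$,
$$N^{-2l}\|\mathcal J^lU_n\|\to\|\mathcal B^lV\|_*/\|V\|_*,\qquad N^{-2l}\|\mathcal J^lW_n\|\to\|\mathcal B^lW\|_*/\|V\|_*.$$
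The eigenvalues of $\mathcal J$ are asymptotic to $j^2$. So Hölder's inequality gives, for smooth $H$ and any $\varepsilon>0$,
$$|H|_\alpha\le(1+\varepsilon)\|H\|^{1-\alpha/2r}\|\mathcal J^rH\|^{\alpha/2r}+A_\varepsilon\|H\|.$$
With (19) and (20), this yields $\limsup N^{-\alpha}|U_n|_\alpha\le e^{\alpha\delta}$ and $\limsup N^{-\alpha}|W_n|_\alpha\le AY^{-\alpha}$. It remains to fix $Y$ large. □

PROOF OF THEOREM 1. By Lemma 1, $N\ge k\to\infty$, $N=O(L)$, and (14) holds with $\kappa_0=2b$.

*Variance.* Let $(e_x)_{x\in\Lambda}$ be the basis of $\mathcal M_\Lambda$ dual to $(\theta^x)$ in $L^2(w_0)$. Then $\hat h_\Lambda=\sum_{x\in\Lambda}\hat f(x)e_x/q(x)$, and $1/\|e_x\|$ is the distance from $\theta^x$ to $\mathcal M_{\Lambda\setminus\{x\}}$.

On $(0,s)$ with $s=1-1/(x+2)$, we have $w_0\ge(x+2)^{-|\beta_2|}\theta^{2b-1}$. Rescaling (9) to this interval multiplies it by $s^{2x+2b}\ge1/A$. Hence $\|e_x\|^2\le A(x+2)^{1+|\beta_2|}/\pi_{2b}(x)^2$. Since $f(x;g)\le q(x)/q(0)$, (14) gives, uniformly in $g$,
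$$E_g\|\hat h_\Lambda-E_g\hat h_\Lambda\|^2\le\frac1n\sum_{x\in\Lambda}\frac{f(x;g)}{q(x)^2}\|e_x\|^2=o(N^{-2\alpha}).$$

*Bias.* The mean $E_g\hat h_\Lambda$ is the orthogonal projection of $h$ on $\mathcal M_\Lambda$. The sequences $\zeta=(j^\alpha h_j)_{j\ge m}$, $g\in\mathcal G$, form a convex subset of $\ell^2$. Let $\zeta^*$ be the point of least norm in its closure. Then $\|\zeta^*\|_{\ell^2}^2=M_0$ and
$$\|\zeta-\zeta^*\|_{\ell^2}^2\le\|\zeta\|_{\ell^2}^2-M_0<M-M_0.$$
As $k\to\infty$, it follows that $\sum_{j\ge k}j^{2\alpha}h_j^2\le M-M_0+o(1)$ uniformly on $\mathcal G$. Proposition 1 and the variance bound now give the upper bounds in (6).

*Lower bound.* As in Hengartner (1997) and Roueff and Rydén (2005), we use a perturbation orthogonal to the informative cells. Fix $0<\delta<1$, and choose $g^0\in\mathcal G$ with positive mass on $(e^{-\delta},1)$. We can make $|h^0|_\alpha^2$ arbitrarily close to $M_0$, by mixing a near minimizer with a small multiple of a smooth bump in that interval. Its probability function satisfies $f^0(x)\ge q(x)e^{-\delta x}/A$.

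Take $a>0$ with $a^2(e^{\alpha\delta}+\delta)^2<M-|h^0|_\alpha^2$. Using Lemma 2, define
$$h^\pm=(1-\varepsilon_\pm)h^0+aN^{-\alpha}(W_n\pm U_n),\qquad\varepsilon_\pm=aN^{-\alpha}\int(W_n\pm U_n)\frac{w_0}C.\tag{21}$$
Since $1/C$ is bounded on the common support, $0\le\varepsilon_\pm=O(N^{-\alpha})$. So $g^\pm=h^\pm w_0/C$ are probability densities for large $n$.

The second term of $h^\pm$ has bounded seminorm, and each of its coefficients tends to zero. It is therefore asymptotically orthogonal to $h^0$ for the inner product of $|\cdot|_\alpha$. Hence
$$\limsup|h^\pm|_\alpha^2\le|h^0|_\alpha^2+a^2(e^{\alpha\delta}+\delta)^2<M,$$
and $g^\pm\in\mathcal G$ for large $n$.

Let $f^\pm=f(\cdot;g^\pm)$ and $d(x)=2aN^{-\alpha}q(x)\int\theta^xU_nw_0$. Then $\varepsilon_+-\varepsilon_-=\sum d$ and $f^+-f^-=d-f^0\sum d$. By Lemma 2 and (14),
$$\Big(\sum d\Big)^2+\sum\frac{(f^+-f^-)^2}{f^0}=\sum\frac{d^2}{f^0}\le AN^{-2\alpha}\sum_{x\notin\Lambda}q(x)\pi_{2b}(x)^2e^{-\delta x}=o(1/n).$$
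Since $f^-\ge f^0/2$, the total variation distance $\eta$ between the two laws of the sample tends to zero. The same display gives $\varepsilon_+-\varepsilon_-=o(N^{-\alpha})$, so $\|h^+-h^-\|\sim2aN^{-\alpha}$. The triangle inequality gives the two-point bound
$$R_n\ge\tfrac12(1-\eta)\|h^+-h^-\|.\tag{22}$$
Thus $\liminf N^\alpha R_n\ge a$. Let $a$ increase to its bound, then $|h^0|_\alpha^2\to M_0$, then $\delta\to0$. □

PROOF OF COROLLARY 1. Let $\Lambda$ be $(n,1)$-balanced. By Theorem 1, it is enough to prove $K_n\sim N^2$. We use (14) with $\kappa_0=1$ and $\alpha=0$, and work in $L^2(0,1)$.

Let $P_*=\sum c_x\theta^x$ be the constant $1$ minus its projection on $\mathcal M_{\Lambda\setminus\{0\}}$. Then $P_*(0)=1$. By (9), $\int P_*^2=N^{-2}$ and $c_x^2\le(2x+1)N^{-2}/\pi_1(x)^2$. So (14) gives $K_n\ge(1-o(1))N^2$.

Comparing poles, zeros and the value at $s=0$ shows that
$$\int_0^1\theta^sP_*\,d\theta=\frac1{N(s+1)}\prod_{y\in\Lambda\setminus\{0\}}\frac{y-s}{y+s+1}.$$
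Let $u(\theta)=Ne^{\delta/2}P_*(e^\delta\theta)$ for $\theta<e^{-\delta}$, and $u=0$ elsewhere. It has norm one and integral $e^{-\delta/2}/N$. Its $x$th moment vanishes for $x\in\Lambda\setminus\{0\}$, and has modulus at most $e^{-\delta x}\pi_1(x)$ for $x\notin\Lambda$.

Integrating any polynomial $P=\sum c_x\theta^x$ against $u$, and using the Cauchy–Schwarz inequality and (14), we get uniformly in $P$
$$\frac{e^{-\delta/2}|P(0)|}N\le\Big(\int P^2\Big)^{1/2}+\sum_{x\notin\Lambda}|c_x|e^{-\delta x}\pi_1(x)\le(1+o(1))\Big(\int P^2+\sum_x\frac{c_x^2}{nq(x)}\Big)^{1/2}.$$
Hence $\limsup K_n/N^2\le e^\delta$ for every $\delta>0$. □

PROOF OF COROLLARY 2. Part (a) is contained in Lemma 1(a). In (b), the largest $x$ with $q(x)\ge1/n$ is some $\bar x=o(L)$, so $\Lambda\subset I_L$. By (15), $-\log\pi_\kappa(x)\le A(\bar x+1)$ for $x\le\bar x$. Hence $T(x)\ge n^{\varepsilon-o(1)}>1$ on $I_{(1-\varepsilon)L}$. □

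PROOF OF PROPOSITION 2. Put $J=\lfloor3L/\log L\rfloor$. Suppose first that $m_n\ge J$. Choose $x\notin\mathcal A$ with $J-O(1)\le x\le J$, so that $q(x)=n^{-3+o(1)}$. For fixed $g$ we have $q(x)e^{-Ax}\le f(x;g)\le1/2$. Hence
$$E_g\|\hat g_n-g\|_{w,2}^2\ge\|\theta^x\|^{-2}\operatorname{Var}\{\hat f(x)/q(x)\}\ge n^{2-o(1)}.$$

If $m_n<J$, form (21) with $\Lambda=\{0,\dots,J\}$. The proof that $g^\pm\in\mathcal G$ did not use (5). The distance from $h^+-h^-$ to $\mathcal M_\Lambda$ is $(2a+o(1))J^{-\alpha}$, because $\varepsilon_\pm=O(J^{-\alpha})$ and the distance from $h^0$ tends to zero. So for one of $g^\pm$ the error is at least $(a+o(1))J^{-\alpha}$. □

PROOF OF THEOREM 2(a). We use an inequality of Bang (1953), in the form given by Nazarov, Sodin and Volberg (2004), Lemma 2.1. Let $\mu_l$ be a positive log-convex sequence, and let $\phi$ be a real function with $|\phi^{(l)}|\le\mu_l$ on an interval for all $l\ge0$. Put $D(\xi)=\max_l|\phi^{(l)}(\xi)|/(e^l\mu_l)$. Then for each $l\ge1$,
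$$D(\xi+s)\le\max\{D(\xi),e^{-l}\}\exp(e|s|\mu_l/\mu_{l-1}).\tag{23}$$

Replacing $\rho_x$ by $\gamma\rho_x$, we may assume $1/q(x)\le AQ_x$ and $m_n=\lfloor\Xi^2/16\rfloor$, where $\Xi=S_n/25$. Note that $S_n/\sqrt L\to\infty$ and $S_n=O(L)$.

Let $\Omega$ be the event $\sup_x|\hat f(x)-f(x;g)|\le n^{-1/4}$. Since $E\sum(\hat f-f)^2\le1/n$, it has probability at least $1-n^{-1/2}$. Define the signed measure $d\nu=C(d\hat G-g\,d\theta)$. We always have $\int\theta^xd|\nu|\le2/q(x)$, and on $\Omega$ we have $|\int\theta^xd\nu|\le3n^{-1/4}/q(x)$.

Since $\rho_y\le y/2$ for all but finitely many $y$,
$$\sum_{l\ge0}\frac{Q_{x+l}}{l!}\le AQ_x\sum_{l\ge0}\binom{x+l}l2^{-l}=A2^{x+1}Q_x.$$
Put
$$\phi(\xi)=\int\cos(\xi\sqrt\theta)e^\theta d\nu(\theta),\qquad\mu_l=A_2\prod_{y=1}^l(2\rho_{\lceil y/2\rceil})^{1/2}.$$
Expanding $e^\theta$, we see that for a large constant $A_2$, $|\phi^{(l)}|\le\int\theta^{l/2}e^\theta d|\nu|\le\mu_l$ for even $l$. The Cauchy–Schwarz inequality extends this to odd $l$. The odd derivatives vanish at $0$, so the same expansion gives $D(0)\le3n^{-1/4}\le e^{-\lfloor L/5\rfloor}$ on $\Omega$ for large $n$.

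Apply (23) successively for $l=\lfloor L/5\rfloor,\dots,\lceil L^{1/4}\rceil+1$, with steps of length at most $\mu_{l-1}/(e\mu_l)$. By monotonicity of $\rho$, these lengths sum to at least
$$(5e\sqrt2)^{-1}(1-o(1))S_n-O(L^{1/4})\ge\Xi.$$
Thus $|\phi(\xi)|\le A_2\exp(-L^{1/4})$ for $|\xi|\le\Xi$, on $\Omega$.

Let $\mathsf L_j^{(\beta)}$ be the Laguerre polynomials. By Szegö (1975), (5.4.1),
$$\int\mathsf L_j^{(-1/2)}d\nu=\frac1{j!\sqrt\pi}\int_0^\infty e^{-s}s^{j-1/2}\phi(2\sqrt s)ds.$$
Since $\Gamma(j+1/2)\le j!\sqrt\pi$, this is always bounded by $A_2$. For $j\le m_n$, Chernoff's bound shows that the range $s>\Xi^2/4$ contributes at most $A_22^{j+1/2}e^{-\Xi^2/8}\le Ae^{-\Xi^2/16}$. So on $\Omega$ the integral is $O(\exp(-L^{1/4}))$.

The generating function of the Laguerre polynomials gives
$$\mathsf L_j^{(\beta)}=\sum_{l\le j}\binom{l+\beta-1/2}l\mathsf L_{j-l}^{(-1/2)},$$
and $\|\mathsf L_j^{(\beta)}\|^2=\Gamma(j+\beta+1)/j!$. Passing to $\hat h_j-h_j=\int p_j\,d\nu$ therefore costs at most a factor $A(j+1)^A$. As $m_n=O(L^2)$,
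$$E_g\|\hat g_{MD,n}-g\|_{w,2}^2\le L^A\{\exp(-2L^{1/4})+n^{-1/2}\}+Mm_n^{-2\alpha}=O(S_n^{-4\alpha}),$$
uniformly on $\mathcal G$. □

PROOF OF THEOREM 2(b). Like Loh and Zhang, we modulate a positive envelope. Ours is built from the product of sinc functions that is classical in the Denjoy–Carleman theorem; compare Hörmander (1983), Section 1.3. Dividing $\rho_x$ by a large constant, we may assume
$$\rho_x\le x/128,\qquad q(x)Q_x\le A128^{-x}.\tag{24}$$

*Step 1.* Let $J=\lfloor L\rfloor$, $a_y=2\rho_y^{-1/2}$ for $1\le y\le J$, and $a_0=\sum_{y=1}^Ja_y=2S_n$. Let $\psi$ be the probability density on the line proportional to
$$\prod_{y=0}^J\Big(\frac{\sin a_yt}{a_yt}\Big)^2.$$
Its Fourier transform vanishes outside $[-4a_0,4a_0]$. The product is at least $1/3$ for $|t|\le1/a_0$, so
$$\psi(t)\le\frac{Aa_0}{1+a_0^2t^2}\,Q_l(2t)^{-2l},\qquad0\le l\le J.$$

Let $\chi\ge0$ be smooth and even, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Put $W=\chi*\psi$. Then $W\ge0$ and $W\to\chi$ uniformly. For each derivative order $i$,
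$$t^{2l}|W^{(i)}(t)|\le A_iQ_l,\qquad t>0,\quad0\le l\le J.\tag{25}$$
For $t\ge4$ this follows from the bound on $\psi$. For $t\le4$ it follows from $\inf_lQ_l16^{-l}>0$.

Put $t_n=2\rho_J^{1/2}$. For $0<t\le2t_n$, (25) and monotonicity of $\rho$ give the first of the following bounds for all $l\ge0$. Summing it over $l$ with weights $2^l/l!$ and using (24) gives the second:
$$t^{2l}|W^{(i)}(t)|\le A_i16^lQ_l,\qquad|W^{(i)}(t)|\le 2A_ie^{-2t^2}.\tag{26}$$

*Step 2.* Fix integers $r\ge\alpha$ and $p\ge r+\beta+1/2$, and let $\Xi=5a_0$. Take a smooth $\omega$ with values in $[0,1]$, equal to one on $[0,1]$ and zero on $[2,\infty)$. Define
$$H^\pm(t^2)=t^{2p-2\beta-1}e^{t^2}W(t)\omega(t/t_n)(1\pm\cos\Xi t)\ge0.$$
In the variable $t=\sqrt\theta$, the Laguerre operator is
$$\mathcal D=-\tfrac14\partial_t^2-\Big(\frac{2\beta+1}{4t}-\frac t2\Big)\partial_t,\qquad\mathcal Dp_j=jp_j.$$
By (26) and $2p-2\beta-1\ge2r$, we have $|H^\pm|\le A$ and $|\mathcal D^rH^\pm|\le A\Xi^{2r}$. The same condition on $p$ makes the boundary terms vanish when $\mathcal D^r$ is moved onto $p_j$. Hölder's inequality then gives $|H^\pm|_\alpha\le A\Xi^{2\alpha}$. Restricting the integral to $1/2\le t\le1$ shows that $\liminf\|H^+-H^-\|>0$.

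*Step 3.* We have
$$\int\theta^xH^\pm w_0\,d\theta=2\int_0^\infty t^{2x+2p}W(t)\omega(t/t_n)(1\pm\cos\Xi t)dt.$$
Using (26) with $l=x+p$ and $l=x+p+1$, and then (24), we get
$$q(x)\int\theta^xH^\pm w_0\le A8^{-x}(x+p+1)^{p+1}\le A4^{-x}.\tag{27}$$

Suppose $l=x+p+1\le J$. By (25), the even function $t^{2x+2p}W(t)$ is integrable. Its Fourier transform vanishes at $\Xi>4a_0$. Only the cutoff therefore contributes to the difference of moments, and
$$\Big|\int\theta^x(H^+-H^-)w_0\Big|\le4\int_{t_n}^\infty t^{2l-2}W(t)dt\le AQ_Jt_n^{2l-2J-1}\le AQ_l4^{l-J}.$$
Combine this with (24), and use (27) for the remaining $x$. The result is
$$\sum_xq(x)\Big|\int\theta^x(H^+-H^-)w_0\Big|=O(4^{-J})=o(1/n).\tag{28}$$

Finally fix $g^0\in\mathcal G$ and a small $a>0$, and put
$$h^\pm=(1-\varepsilon_\pm)h^0+a\Xi^{-2\alpha}H^\pm,\qquad\varepsilon_\pm=a\Xi^{-2\alpha}\int H^\pm\frac{w_0}C.$$
By (27), $\varepsilon_\pm\to0$. By Step 2, the densities $h^\pm w_0/C$ belong to $\mathcal G$ for small $a$ and large $n$. By (28), both $|\varepsilon_+-\varepsilon_-|$ and $\sum_x|f^+(x)-f^-(x)|$ are $o(1/n)$. Hence the total variation distance between the two laws of the sample tends to zero, while $\|h^+-h^-\|\ge\Xi^{-2\alpha}/A$. Since $\Xi=10S_n$, (22) completes the proof. □
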